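# Worst-Case Convergence Speed of Shallow ReLU Networks on Weakly Interacting Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dana, Pillaud-Vivien and Bach proved that gradient flow fits $n$ weakly correlated examples with a one-hidden-layer ReLU network at an exponential rate of order at least $1/n$. For orthogonal examples they conjectured the rate $1/\sqrt n$. We study how far their guarantee can be raised. We construct data with equal labels and arbitrarily small correlations on which, in high enough dimension, a randomly initialized network converges at rate $\Theta(n^{-1+\sqrt2/4})$, about $n^{-0.646}$, at logarithmic and polynomial width alike. For a suitable polynomially small initialization, the same data give $\Theta(1/n)$. Conversely, at unit initialization scale, networks of polynomial width at least $n^{1/4}$ achieve the rate $n^{-1+\sqrt2/4}$ on all weakly interacting unit inputs with positive labels of order one. In this regime the worst-case exponent is exactly $1-\sqrt2/4$.

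## 1 Introduction

Orthogonal inputs are one of the few settings in which the training of a ReLU network can be followed from random initialization to interpolation. They are usually motivated by the near-orthogonality of high-dimensional data. This motivation is sound only for conclusions that survive small correlations.

Dana et al. (2025) showed that global convergence does survive. If the off-diagonal part of the Gram matrix has norm below a constant times $1/\sqrt n$, then order $\log n$ neurons suffice, and the loss decays exponentially at a rate of order at least $1/n$. This bound does not depend on the initialization scale. On orthogonal inputs their experiments give the rate $1/\sqrt n$, which they state as a conjecture, and they suggest that interactions should make training faster. One might therefore expect $1/\sqrt n$ to hold throughout the weakly interacting regime.

We show that it does not. On orthogonal inputs, a neuron is confined to the random half of the examples that activate it at initialization. Tiny correlations can let some neurons acquire the other half, which multiplies their exponential growth rate by $\sqrt2$. The growth phase lasts long enough for this factor to end up in the exponent of $n$.

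Our contributions are as follows, where $\lambda$ is the initialization scale and

$$\mu_*=\lambda^{2-\sqrt2}\,n^{-1+\sqrt2/4}. \tag{1}$$

- We give an explicit dataset, with all labels equal to 1, on which the rate is $\Theta(\mu_*)$ with high probability (Theorem 1). At $\lambda=1$ this is polynomially slower than $1/\sqrt n$. At a smaller scale it attains the bound $1/n$.
- For positive labels and width at least $n^{1/4}/\lambda$, we raise the general guarantee from $1/n$ to $\mu_*$ (Theorem 2). Our dataset is then a worst case, up to a constant factor in the rate.

## 2 Problem Setup

**Notations.** We write $u^\pm=\max(\pm u,0)$, and $u\asymp v$ when $cv\le u\le Cv$. The positive constants $c,C$ may change from line to line. They depend at most on the numbers $Y$ and $A$ introduced below. Matrices carry the operator norm.

**Loss function.** For data $(x_i,y_i)_{i\le n}$ in $\mathbb R^d\times\mathbb R$, the network and its loss are

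$$h_\theta(x)=\frac1p\sum_{j=1}^p a_j\langle w_j|x\rangle^+,\qquad L(\theta)=\frac1{2n}\sum_{i=1}^n\big(y_i-h_\theta(x_i)\big)^2 .$$

Neuron $j$ is *active* on $x_i$ if $\langle w_j|x_i\rangle>0$.

**Gradient flow.** We keep the time scale of Dana et al. (2025). A *trajectory* is a locally absolutely continuous curve such that, for almost every $t\ge0$,

$$\frac{dw_j}{dt}=\frac{a_j}{n}\sum_i s_{ji}\big(y_i-h_\theta(x_i)\big)x_i,\qquad \frac{da_j}{dt}=\frac1n\sum_i\big(y_i-h_\theta(x_i)\big)\langle w_j|x_i\rangle^+ . \tag{2}$$

Here $s_{ji}(t)\in[0,1]$ is measurable, equal to 1 if $\langle w_j|x_i\rangle>0$, and equal to 0 if $\langle w_j|x_i\rangle<0$. Trajectories exist by the theory of differential inclusions (Aubin and Cellina, 1984). Our results hold for all of them, so the convention for the derivative of the ReLU at 0 is irrelevant.

The local-PL curvature is $\mu(t)=-\frac d{dt}\log L(\theta_t)$, and the *rate* $\langle\mu_\infty\rangle$ is its long-time average. Our bounds on the rate apply to both the lower and the upper limit of this average.

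**Initialization.** We use a balanced isotropic initialization.

**Assumption 1.** *The weights are independent, $a_j(0)$ is uniform on $\{-\lambda,\lambda\}$, and $w_j(0)$ is uniform on the sphere of radius $\lambda\le1$.*

**Weight invariance.** The flow (2) conserves $a_j^2-\|w_j\|^2$ (Du et al., 2018). Hence $|a_j|=\|w_j\|$ at all times.

**Data.** Let $X=(x_1,\dots,x_n)$. We take labels of one sign, so that slow convergence cannot be attributed to a small class.

**Assumption 2.** *The inputs have norm 1, the labels lie in $[1,Y]$, and $\|X^TX-I_n\|\le \eta/(Y\sqrt n)$.*

For $\eta<1/2$, these assumptions imply those of Dana et al. (2025, Theorem 1). That theorem gives $\langle\mu_\infty\rangle\ge 6/(5n)$ with high probability once $p\ge C\log n$.

**Dimensions.** We let $n\to\infty$ with $d\ge n^2$ and $p\le n^A$, where $A$ and $Y$ are fixed. "With high probability" means with probability $1-o(1)$ over the initialization.

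### 2.1 Related works

**Convergence of neural networks.** The closest result is Proposition 2 of Dana et al. (2025). It obtains every rate between $1/n$ and $1/\sqrt n$ on orthogonal data by prescribing the initial activation pattern. Our initialization is typical, and the slowdown comes from the data. Lai et al. (2026) study the implicit bias of small ReLU models on high-dimensional data. Boursier and Flammarion (2024) show that strong correlations can prevent interpolation altogether.

**Growth from small initialization.** Small neurons grow exponentially, at a speed set by the examples on which they are active (Maennel et al., 2018). Boursier et al. (2022) and Town et al. (2026) analyse the resulting competition between neurons on orthogonal data as $\lambda\to0$. Min et al. (2024) show that positive correlations make a neuron active on a whole class. Our construction combines these two known mechanisms and uses one example as a switch between them. The outcome resembles the gradient starvation of Pezeshki et al. (2021).

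**Polyak-Łojasiewicz properties.** Local PL criteria give convergence once the loss is small compared with the curvature (Chatterjee, 2022; Liu et al., 2022). The proof of Theorem 2 follows this idea. It weights positive and negative residuals differently, which lets the argument start while a constant fraction of the initial loss remains.

## 3 Slow convergence in high dimension

### 3.1 The dataset

For a small $\varepsilon>0$, choose unit vectors and labels with

$$\langle x_i|x_k\rangle=\frac\varepsilon n\quad(i<k<n),\qquad \langle x_i|x_n\rangle=-\varepsilon\quad(i<n),\qquad y_1=\dots=y_n=1. \tag{3}$$

We call $x_1,\dots,x_{n-1}$ the *bulk*. The prescribed Gram matrix is within $2\varepsilon\sqrt n$ of the identity. If $n\varepsilon\to0$, such vectors therefore exist and satisfy Assumption 2 for any fixed $\eta$.

### 3.2 Its rate of convergence

**Theorem 1.** *There are constants $\Lambda\ge1$ and $c,C>0$ with the following property. Suppose Assumption 1, $\mu_*\ge\Lambda/n$, and*

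$$p\to\infty,\qquad n\varepsilon\to0,\qquad \frac{d\varepsilon^2}{n\log n}\to\infty .$$

*Then, with high probability, every trajectory on the data (3) satisfies*

$$\frac1{3n}e^{-C\mu_*t}\le L(\theta_t)\le\frac1n e^{-c\mu_*t}\qquad\text{for all }t\ge C\sqrt n\log n .$$

*In particular, $\langle\mu_\infty\rangle\asymp\mu_*$.*

For instance, one can take $\varepsilon=n^{-5/4}$ and $d=n^4$. Two initialization scales are of particular interest.

At $\lambda=1$, the rate is $n^{-1+\sqrt2/4}$. Since $\varepsilon$ can be arbitrarily small when $d$ is large, no positive tolerance on $\|X^TX-I_n\|$ depending only on $n$ guarantees a better rate. The order $1/\sqrt n$ conjectured for exactly orthogonal inputs thus does not extend to weakly interacting ones.

At $\lambda=\Lambda^{1/(2-\sqrt2)}n^{-(1+\sqrt2)/4}$, the rate is $\Theta(1/n)$. As a bound that is uniform in the scale, the theorem of Dana et al. (2025) is therefore optimal, even when all labels are equal.

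### 3.3 Sketch of Proof

We measure time by $\tau=t/\sqrt n$ and consider the neurons with $a_j>0$.

**(i)** The example $x_n$ splits these neurons into two groups. If a neuron is inactive on $x_n$, the positive correlations quickly activate it on the whole bulk. It then grows like $\lambda e^{\tau}$. If it is active on $x_n$, the negative correlations prevail. It keeps only its initial half of the bulk and grows like $\lambda e^{\tau/\sqrt2}$.

**(ii)** The fast neurons fit the bulk when $\lambda^2e^{2\tau}\asymp\sqrt n$, and this stops the growth of both groups. The slow neurons are left with $a_j^2\asymp\lambda^2(\sqrt n/\lambda^2)^{1/\sqrt2}=n\mu_*$.

**(iii)** No fast neuron ever becomes active on $x_n$. The slow neurons fit it alone, at rate $a_j^2/n\asymp\mu_*$.

## 4 Wide networks

### 4.1 A matching guarantee

For wide networks, no dataset satisfying Assumption 2 with small $\eta$ is slower than (3).

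**Theorem 2.** *There is an absolute constant $\eta>0$ with the following property. Suppose Assumptions 1 and 2, $\mu_*\ge(\log n)^3/n$, and $p\ge n^{1/4}/\lambda$. Then, with high probability, every trajectory satisfies*

$$\mu(t)\ge c\mu_*\qquad\text{and}\qquad L(\theta_t)\le C\,\frac{(\log n)^4}{n}\,e^{-c\mu_*t}$$

*for almost every $t\ge C\sqrt n\log n$.*

The prefactor also matches Theorem 1, up to logarithms. Combining the two theorems gives the worst-case rate.

**Corollary 1.** *Let $\lambda=1$, $d\ge n^4$ and $n^{1/4}\le p\le n^A$, and take $\eta$ as in Theorem 2. The best rate that holds with high probability on each dataset satisfying Assumption 2 is of order $n^{-1+\sqrt2/4}$.*

Theorem 2 also covers random inputs. Independent uniform unit vectors satisfy $\|X^TX-I_n\|\le C\sqrt{n/d}$ with probability $1-o(1)$ (Vershynin, 2010, Theorem 5.58), so $d\ge Cn^2$ suffices.

### 4.2 Sketch of Proof

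**(i)** While the predictions are small, each positive neuron keeps its initial half of the examples. Its growth exponent therefore lies between $1/\sqrt2$ and $1$, whatever the correlations do. All positive neurons reach $a_j^2\ge cn\mu_*$.

**(ii)** In a wide network, no small group of neurons dominates the output. All but $(\log n)^2$ examples are then fitted to at least 40% before any prediction exceeds its label.

**(iii)** Later, predictions may overshoot, which can shrink or deactivate neurons. We bound this effect by a weighted norm of the residual in which positive entries count less. By (ii), that norm is already small enough for the gains of step (i) to persist.

## 5 Conclusion

Correlations too weak to affect whether a shallow ReLU network interpolates can change its convergence rate by a power of $n$. For wide networks with positive labels at unit scale, the worst-case exponent is $1-\sqrt2/4$.

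**Future Directions.** At logarithmic width and unit scale, we only know that the worst-case exponent lies in $[1-\sqrt2/4,\,1]$. We have not extended Theorem 2 to that width or to labels of both signs, and our constant $\eta$ is far below $1/2$. The construction needs $d\gg n^3\log n$, so the worst case at $d\asymp n^2$ also remains to be determined.

## Organization of the Appendix

Appendix A begins by rescaling the flow. Section A.1 treats the initialization and the growth phase, which both theorems use. Sections A.2 and A.3 prove Theorems 1 and 2 and are independent of each other.

## A Proofs

Throughout, $n$ is large, $\mu_*\ge1/n$, and Assumptions 1 and 2 hold with a fixed $\eta\le10^{-3}$. Let $|y|$ be the Euclidean norm of the labels and $E=X^TX-I_n$. Set

$$\tau=\frac{|y|}{n}t,\quad \alpha_j=\frac{a_j}{\sqrt{|y|}},\quad z_{ji}=\frac{\sqrt{|y|}}{y_i}\langle w_j|x_i\rangle,\quad \delta=\frac{\lambda^2}{|y|},\quad \kappa=1-\frac1{\sqrt2},\quad \xi=n^{-1/3}.$$

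Then $\alpha_j(0)^2=\delta\in[n^{-2},n^{-1/2}]$, and

$$\delta^\kappa\tau\asymp\mu_*t,\qquad \sqrt n\,\delta^\kappa\asymp n\mu_* . \tag{4}$$

Vectors indexed by examples carry the norm and scalar product of $L^2(\pi)$, where $\pi_i=y_i^2/|y|^2$. Their products are taken entrywise. For a set $J$ of neurons we write $[u_j]_J=\frac1p\sum_{j\in J}u_j$, omitting $J$ when it contains all neurons. Define

$$h_i=[\alpha_jz_{ji}^+]=\frac{h_\theta(x_i)}{y_i},\qquad r_i=1-h_i,\qquad\rho=\|r\|,\qquad m_i=[\alpha_j^21_{z_{ji}>0}].$$

Thus $L=|y|^2\rho^2/(2n)$. Dots denote derivatives in $\tau$, and differential relations hold almost everywhere. The flow becomes

$$\dot z_{ji}=\alpha_j(s_{ji}r_i+f_{ji}),\qquad\dot\alpha_j=\langle r,z_j^+\rangle,\qquad f_{ji}=\sum_kE_{ik}s_{jk}r_k\frac{y_k}{y_i}. \tag{5}$$

By Assumption 2,

$$\|f_j\|\le\|E\|\,\|s_jr\|,\qquad|f_{ji}|\le\eta\rho. \tag{6}$$

Since $\dot z_{ji}=0$ almost everywhere on $\{z_{ji}=0\}$, we have

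$$\dot h_i=[\alpha_j^21_{z_{ji}>0}(r_i+f_{ji})]+[\dot\alpha_jz_{ji}^+]=[\alpha_j^2s_{ji}(s_{ji}r_i+f_{ji})]+[\dot\alpha_jz_{ji}^+]. \tag{7}$$

Taking the scalar product with $r$ gives

$$-\rho\dot\rho=[\alpha_j^2\langle s_jr,s_jr+f_j\rangle+\dot\alpha_j^2]\ge\tfrac12\rho^2\min_im_i . \tag{8}$$

### A.1 Initialization and growth

Let $J_+$ and $J_-$ be the sets of neurons with $\alpha_j(0)>0$ and $\alpha_j(0)<0$. Let $S_j=\{i:z_{ji}(0)>0\}$ and $\ell=\lceil(\log n)^2\rceil$.

**Lemma 1.** *With high probability, the following hold.*

1. *For all $j,i$, we have $0<|z_{ji}(0)|\le\zeta\sqrt\delta$, where $\zeta=C\sqrt{n\log n/d}$.*
2. *For all $j$, we have $|\pi(S_j)-\frac12|\le\xi$.*
3. *For every set $I$ of examples and $J$ of neurons with $|I|,|J|\ge\ell$,*
$$\frac1{|J|}\sum_{j\in J}\pi(S_j\cap I)\ge\Big(\frac12-(\log n)^{-1/4}\Big)\pi(I).$$

*Proof.* A uniform unit vector $u$ satisfies $\mathbb P(|\langle u|x_i\rangle|>s)\le2e^{-ds^2/2}$. A union bound gives item 1.

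The signs of $z_j(0)$ are those of a vector with law $\mathcal N(0,I_n+E)$. The density of this law with respect to $\mathcal N(0,I_n)$ has second moment $\det(I_n-E^2)^{-1/2}\le2$. Consider an event that involves $k$ neurons and has probability $\beta$ under independent fair signs. By Cauchy–Schwarz, its true probability is at most $(2^k\beta)^{1/2}$.

Hoeffding's inequality gives $\beta\le2\exp(-2n^{1/3}/Y^2)$ for a failure of item 2 at a given $j$. For a failure of item 3 at given $I,J$, it gives

$$\beta\le\exp\Big(-\frac{2|I||J|}{Y^2\sqrt{\log n}}\Big).$$

There are at most $n^{|I|}p^{|J|}$ pairs of given sizes, and $|I||J|\ge\ell(|I|+|J|)/2$. Union bounds finish the proof. ∎

We work on this event and assume also that $|J_+|\ge p/5$, which holds with high probability as $p\to\infty$. By (8), $\rho\le\rho(0)\le1+\zeta\delta$.

The component of $w_j$ orthogonal to the inputs is constant, with squared norm $(1-O(\zeta^2))\lambda^2$. The other component has squared norm $(1+O(\|E\|))\,|y|\,\|z_j\|^2$. Weight invariance and (5) therefore give

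$$\alpha_j^2=(1+O(\xi))(\delta+\|z_j\|^2),\qquad|\dot\alpha_j|\le(1+O(\xi))\,\rho\,|\alpha_j|. \tag{9}$$

In particular, $\alpha_j$ keeps its sign. For $j\in J_+$ put $B_j(\tau)=\int_0^\tau\alpha_j$, and let

$$M=[\alpha_j^2]_{J_+},\qquad H=[\alpha_jB_j]_{J_+}.$$

Fix $\nu=1/100$ and $\bar H\in\{5/4,200\}$. Let $T$ be the first time at which $\min_ir_i=\nu$ or $H=\bar H$.

**Lemma 2.** *The following hold on $[0,T]$.*

- **(a)** *All $h_i$ and $\alpha_j$ are non-decreasing. For $j\in J_-$, we have $|\alpha_j|\le\sqrt\delta$ and $z_{ji}^+\le\zeta\sqrt\delta$. A neuron $j\in J_+$ that is active on an example stays active on it, and*
$$z_{ji}^+\le\zeta\sqrt\delta+(1+2\eta)B_j\ \text{ for all }i,\qquad z_{ji}\ge(r_i-2\eta)B_j\ \text{ for }i\in S_j .$$
- **(b)** *For $j\in J_+$, we have $\|1_{S_j}r\|B_j\le(1+o(1))\alpha_j$ and $B_j\le C\alpha_j$. For all $j,i$, we have $z_{ji}^+\le C|\alpha_j|$. Moreover $M\le4\delta+6H$.*
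- **(c)** *For $j\in J_+$, we have $c\sqrt\delta\,e^{\tau/\sqrt2}\le\alpha_j\le C\sqrt\delta\,e^\tau$. If $j\in J_+$ is active on all examples but one at some time $\tau_0\le1$, then $\alpha_j\ge c\sqrt\delta\,e^\tau$.*
- **(d)** *We have $T\le C\log n$ and $\delta e^{2T}\ge c$. For $j\in J_+$, we have $c\delta^\kappa\le\alpha_j(T)^2\le C\delta^{1-\sqrt2}$.*

*Proof.* (a) On $[0,T]$ we have $r_i\ge\nu>2\eta\ge|f_{ji}|$. Hence $\dot\alpha_j\ge0$, and $\dot z_{ji}$ has the sign of $\alpha_j$ when $z_{ji}>0$. All terms of the first expression in (7) are non-negative, so $r_i$ is non-increasing. Integrating (5) gives the bounds.

(b) Let $j\in J_+$ be active at time $\tau_0$ on a set $S$ with $\pi(S)\ge1/3$, and put $B=B_j-B_j(\tau_0)$. For $i\in S$ and $\tau\ge\tau_0$, we have $z_{ji}\ge r_iB+\int_{\tau_0}^\tau\alpha_jf_{ji}$. By (6), $\|z_j\|\ge(\|1_Sr\|-2\|E\|)B$. Since $\|1_Sr\|\ge\nu/2$, equation (9) yields

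$$\alpha_j^2\ge(1-O(\xi))\big(\delta+\|1_Sr\|^2B^2\big). \tag{10}$$

Taking $S=S_j$ and $\tau_0=0$ gives the first claim and $\alpha_j\ge\nu B_j/2$. With (a), this gives $z_{ji}^+\le C|\alpha_j|$. Also $\|z_j\|\le\zeta\sqrt\delta+2B_j$, so $\alpha_j\le2\sqrt\delta+3B_j$. Thus $M\le2\sqrt{\delta M}+3H$, which implies $M\le4\delta+6H$.

(c) We have $\dot H\ge M\ge\nu H/2$, so $\int_0^TH\le C$. By (a) and (b), $h_i\le2H+\xi$. Suppose that $\pi(S)\ge\sigma^2-\xi$ with $\sigma\in\{1/\sqrt2,1\}$. Then (10) gives

$$\frac d{d\tau}\operatorname{arsinh}\frac{\sigma B}{\sqrt\delta}=\frac{\sigma\alpha_j}{\sqrt{\delta+\sigma^2B^2}}\ge\sigma\big(1-2H-O(\xi)\big).$$

For $\tau_0\le1$ it follows that

$$\alpha_j\ge c\sqrt{\delta+\sigma^2B^2}\ge c\sqrt\delta\,e^{(\sigma-O(\xi))\tau}.$$

Before $\tau_0$, the same lower bound follows from $\alpha_j\ge\sqrt\delta$. Since $M\le C$ and $|J_+|\ge p/5$, we get $T\le C\log n$, and hence $\xi T=o(1)$. This proves both lower bounds. The upper bound follows from (9).

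(d) Either stopping condition implies $H(T)\ge1/3$, so $M(T)\asymp1$. By (c), $\delta e^{2T}\ge c$ and $\delta e^{\sqrt2T}\le C$. Substituting these back into (c) bounds $\alpha_j(T)^2$. ∎

### A.2 Theorem 1

Here $\pi$ is uniform and $\zeta=o(\varepsilon)$. The interaction terms are

$$f_{ji}=\varepsilon\Big(\frac1n\sum_{k<n,\,k\ne i}s_{jk}r_k-s_{jn}r_n\Big)\quad(i<n),\qquad f_{jn}=-\varepsilon\sum_{k<n}s_{jk}r_k . \tag{11}$$

All of them are $o(\rho)$. Call $j\in J_+$ *fast* if $n\notin S_j$, and *slow* otherwise. With high probability each group has at least $p/5$ neurons. Let $F$ be the set of fast neurons and $R$ the set of all other neurons, including $J_-$. Take $\bar H=200$.

**Step 1: two growth rates on $[0,T]$.** For a fast neuron, $f_{jn}\le0$, so $z_{jn}$ stays negative. For a bulk example $i\notin S_j$, equation (11) then gives $\dot z_{ji}\ge\sqrt\delta\,\varepsilon\nu/3$. The neuron is therefore active on the whole bulk from time $\tau_0=4\zeta/(\varepsilon\nu)=o(1)$ onwards. Lemma 2(c) gives $\alpha_j\asymp\sqrt\delta e^\tau$. Together with $M\le C$ and Lemma 2(d), this shows

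$$\delta e^{2T}\asymp1,\qquad\alpha_j(\tau)\asymp e^{\tau-T}\quad(j\in F). \tag{12}$$

Now consider a slow neuron, for as long as $h_n\le1/4$. Until some $z_{ji}$ with $i\notin S_j$ reaches 0, every such $i$ satisfies

$$f_{ji}\le\varepsilon\big(\tfrac12+o(1)-\tfrac34\big)<0.$$

These coordinates decrease, so none reaches 0. Consequently

$$\dot\alpha_j\le\|1_{S_j}r\|\,\|z_j^+\|\le\big(1/\sqrt2+O(\xi)\big)\alpha_j,$$

and $\alpha_j^2\le C\delta e^{\sqrt2T}\le C\delta^\kappa$. Lemma 2(b) gives $|h_n|\le C[\alpha_j^2]_R\le C\delta^\kappa$, so $h_n$ never reaches $1/4$ on $[0,T]$. With Lemma 2(d), we obtain

$$\alpha_j(T)^2\asymp\delta^\kappa\ \text{ for slow }j,\qquad[\alpha_j(T)^2]_R\asymp\delta^\kappa. \tag{13}$$

**Step 2: the state at time $T$.** By Step 1, uniformly over $j\in F$, $i<n$ and $\tau\le T$,

$$z_{ji}(\tau)=\int_0^\tau\alpha_jr_i+o(1),\qquad h_i(\tau)=\int_0^\tau[\alpha_j(\tau)\alpha_j(u)]_F\,r_i(u)\,du+o(1).$$

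By (12), the kernel in the last integral is at most $Ce^{u-T}$. Grönwall's inequality gives $h_i-h_k=o(1)$ uniformly on the bulk, and hence $z_{ji}-z_{jk}=o(1)$.

The same formula gives $h_i\ge\nu H-o(1)$, since slow neurons contribute $o(1)$ to $H$. Thus $H<\bar H$, and $T$ is a time at which a bulk residual equals $\nu$. Using (9), we find for $j\in F$ and $i<n$ that

$$r_i(T)=\nu+o(1),\qquad z_{ji}(T)=(1+o(1))\alpha_j(T),\qquad[\alpha_j(T)^2]_F=1-\nu+o(1).$$

Integrating (11) also gives $z_{jn}(T)\le-(1-o(1))\,\varepsilon n\,\alpha_j(T)$ for $j\in F$.

**Step 3: the fast neurons keep their activation pattern.** Let $[T,T^*)$ be the maximal interval on which

$$\int_T^\tau\rho<0.03\qquad\text{and}\qquad\max_{i<n}\int_T^\tau|r_i|<\tfrac14 . \tag{14}$$

We work on this interval. By (9), $\alpha_j/\alpha_j(T)\in[0.96,1.04]$ for every $j$. For $j\in F$ and $i<n$, equation (5) gives $z_{ji}/\alpha_j(T)\in[0.7,1.3]$. Since $|f_{jn}|\le\varepsilon n\rho$, we also keep $z_{jn}<0$.

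For $i<n$, the neurons in $R$ have $z_{ji}^+\le C|\alpha_j|$. Hence $m_i\in[0.9,1.1]$ and $[|\alpha_j|z_{ji}^+]\le1.4$. Equation (7) gives $\frac d{d\tau}|r_i|\le-0.9|r_i|+2\rho$, so

$$\int_T^\tau|r_i|\le0.08 . \tag{15}$$

**Step 4: the last example.** By (7), $\dot r=-(K^F+K^R)r$, with the positive semidefinite matrices

$$K^J=\Big[\alpha_j^2\operatorname{diag}(s_j)X^TX\operatorname{diag}(s_j)+\tfrac1nz_j^+(z_j^+)^T\Big]_J .$$

The last row and column of $K^F$ vanish, and its bulk block is at least $\frac12I_{n-1}$. By (9) and (13), $\|K^R\|\le C\delta^\kappa$. Let $\rho_b=\|1_{\{i<n\}}r\|$. Then

$$\dot\rho_b\le-\frac{\rho_b}2+\frac{C\delta^\kappa|r_n|}{\sqrt n},\qquad|\dot r_n+K^R_{nn}r_n|\le C\delta^\kappa\sqrt n\,\rho_b,\qquad m_n\le K^R_{nn}\le C\delta^\kappa. \tag{16}$$

Put $T_1=T+2\log n$. While $|r_n|\le2$, equation (5) gives $z_{jn}^+\le C|\alpha_j|(1+\tau-T)$, so $|h_n|\le C\delta^\kappa(1+\tau-T)$. Thus $r_n=1+o(1)$ up to $T_1$. By (16), the integral of $\rho$ over this period is at most $2\nu+o(1)$.

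After $T_1$, consider $u=\sqrt n\rho_b/r_n$. By (16) and $\sqrt n\delta^\kappa=n\mu_*\ge\Lambda$, as long as $r_n>0$ we have

$$u(T_1)\le C\delta^\kappa,\qquad\dot u\le-\frac u2+C\delta^\kappa(1+u)^2 .$$

Hence $u=O(\delta^\kappa)$ throughout. It follows that $\dot r_n=-(K_{nn}^R+o(\delta^\kappa))r_n$, so $r_n$ stays positive, and $\rho=(1+o(1))r_n/\sqrt n$.

Both before and after $T_1$ we have $f_{jn}=o(r_n)$. The slow neurons therefore remain active on $x_n$, and $K_{nn}^R\asymp\delta^\kappa$. We conclude that

$$-\dot r_n/r_n\asymp\delta^\kappa\qquad\text{after }T_1. \tag{17}$$

Consequently $\int_T^{T^*}\rho\le0.02+o(1)+C/\Lambda$, where $C$ does not depend on $\Lambda$. For large $\Lambda$ this is below $0.025$. Together with (15), it shows that neither constraint in (14) is reached, so $T^*=\infty$.

Finally, $L=(1+o(1))r_n^2/(2n)$ after $T_1$, with $r_n(T_1)=1+o(1)$, $T_1\le C\log n$ and $\delta^\kappa T_1=o(1)$. Integrating (17) and using (4) proves the theorem. ∎

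### A.3 Theorem 2

Take $\bar H=5/4$, and let $v_i=[(z_{ji}^+)^2]$. Cauchy–Schwarz gives $m_iv_i\ge h_i^2$. By Hoeffding's inequality, with high probability each example lies in $S_j$ for at least $p/5$ neurons $j\in J_+$. We assume this from now on.

**Lemma 3.** *If $\eta$ is below an absolute constant, there is a set $\mathcal G$ of examples, whose complement has fewer than $\ell$ elements, such that*

$$h_i(T)\ge0.4\qquad\text{and}\qquad h_i(T)^2/v_i(T)\ge0.32\,\rho(T)\qquad(i\in\mathcal G).$$

*Proof.* We work on $[0,T]$. Since $p\ge c\delta^{-1/2}$, Lemma 2(d) shows that any $\ell$ neurons contribute at most $C\ell\delta^{3/2-\sqrt2}\le\omega:=n^{-1/25}$ to $M$. By Lemma 2(b) and (9), they contribute $O(\omega)$ to $H$, $\dot H$ and $v_i$.

Apply item 3 of Lemma 1 to the level sets $\{i:r_i^2>u\}$ and integrate in $u$. Level sets with fewer than $\ell$ elements have mass $o(1)$. We find that the average of $\|1_{S_j}r\|^2$ over any $\ell$ neurons is at least $\rho^2/2-o(1)$. Since $\rho\ge\nu$, Lemma 2(b) shows that at each time

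$$\rho B_j\le(\sqrt2+o(1))\,\alpha_j \tag{18}$$

for all $j\in J_+$, with fewer than $\ell$ exceptions. By (9) and $1+\sqrt2<5/2$,

$$\dot H=M+[\dot\alpha_jB_j]_{J_+}\le\tfrac52M+O(\omega).$$

*No prediction reaches its label.* Equation (7), Lemma 2(a) and the last bound give

$$\dot h_i\le(1+2\eta)\dot H-Mh_i+O(\sqrt\delta)\le\big(1+2\eta-\tfrac25h_i\big)\dot H+O(\omega),$$

where we used $-\zeta\delta\le h_i\le1$. Multiply by $e^{2H/5}$ and integrate. Since $\omega T=o(1)$ and $H\le5/4$,

$$h_i\le\tfrac52(1+2\eta)(1-e^{-1/2})+o(1)<0.99 .$$

The first stopping condition therefore does not occur, and $H(T)=5/4$.

*Most predictions are large.* Let $H_i=[1_{i\in S_j}\alpha_jB_j]_{J_+}$ and $\mathcal G=\{i:H_i(T)\ge5/8-\eta\}$. Suppose that the complement $I$ has at least $\ell$ elements. By Lemma 1, fewer than $\ell$ neurons violate $\pi(S_j\cap I)\ge(\frac12-o(1))\pi(I)$. The $\pi$-average of $H_i(T)$ over $I$ is then at least $5/8-o(1)$, a contradiction.

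By (7) and Lemma 2(a), $\dot h_i\ge(r_i-2\eta)\dot H_i$. Thus $r_i(T)\le2\eta+e^{-H_i(T)}$, and

$$h_i(T)\ge1-e^{-5/8}-3\eta\qquad(i\in\mathcal G).$$

Finally, Lemma 2(a) and (18) give $v_i\le(1+3\eta)\sqrt2\,h_i/\rho+o(1)$ at time $T$. Since $(1-e^{-5/8})/\sqrt2>0.328$, both claims follow for small $\eta$. ∎

Let $[T,T^*)$ now be the maximal interval on which $\int_T^\tau\rho<600$. By (9), on this interval $\alpha_j/\alpha_j(T)$ lies between two positive absolute constants. Hence $[\alpha_j^2]$ is bounded by an absolute constant, $[\alpha_j^2]_{J_-}\le C\delta$, and $\alpha_j^2\ge c\delta^\kappa$ for $j\in J_+$.

**Lemma 4.** *On $[T,T^*)$, every example satisfies $m_i\ge c\delta^\kappa$ and $|r_i|\le C$. For $i\in\mathcal G$, $h_i$ lies between two positive absolute constants.*

*Proof.* Let $Z_i=1+\max_jz_{ji}^+/|\alpha_j(T)|$. By Lemma 2(b) and (5),

$$Z_i(T)\le C,\qquad\dot Z_i\le C(|r_i|+\rho),\qquad h_i\le Cm_iZ_i . \tag{19}$$

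Let $T_i$ be the first time in $[T,T^*)$ at which $h_i\ge0.4$, or $T^*$ if there is none. Before $T_i$ we have $r_i>0.6$. The positive neurons with $i\in S_j$ then stay active, with $\dot z_{ji}\ge\alpha_j/2$, and the negative neurons keep $z_{ji}^+\le\zeta\sqrt\delta$. Therefore

$$m_i\ge c\delta^\kappa,\qquad h_i\ge c\delta^\kappa(\tau-T)-C\delta .$$

This proves the claims before $T_i$. It also gives $T_i-T\le C\delta^{-\kappa}$, and so $Z_i(T_i)\le C\delta^{-\kappa}$.

After $T_i$, we argue for as long as $Z_i\le\delta^{-1/2}$. The negative neurons contribute at most $C\sqrt\delta$ to $[|\alpha_j|z_{ji}^+]$, so this quantity is at most $g:=h_i+C\sqrt\delta$. By (7) and (9),

$$|\dot h_i-m_ir_i|\le\eta\rho m_i+2\rho g .$$

Thus $\dot g\ge-2\rho g$ when $h_i\le1/2$, and $\dot g\le2\rho g$ when $h_i\ge2$. Since $\int\rho\le600$, $h_i$ stays between two positive absolute constants.

It follows that $\frac d{d\tau}|r_i|\le-m_i|r_i|+C\rho$, so $\int_{T_i}^\tau m_i|r_i|\le C$. By (19) we have $m_iZ_i\ge c$, and therefore

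$$\dot Z_i\le C(m_i|r_i|+\rho)Z_i.$$

Hence $Z_i\le CZ_i(T_i)\le C\delta^{-\kappa}$. As $\kappa<1/2$, the level $\delta^{-1/2}$ is never reached, and $m_i\ge c/Z_i\ge c\delta^\kappa$. For $i\in\mathcal G$ we have $T_i=T$, which gives the last claim. ∎

It remains to show that $T^*=\infty$. For this we introduce

$$W^2=\tfrac1{16}\|r^+\|^2+\|r^-\|^2,\qquad D^2=[(\dot\alpha_j^-)^2],\qquad\Sigma_j=\alpha_j^2\Big(\tfrac1{16}\|s_jr^+\|^2+\|s_jr^-\|^2\Big).$$

The quantity $D$ measures the speed at which output weights decrease. The next lemma shows that such a decrease forces $W$ to decrease too.

**Lemma 5.** *We have $-W\dot W\ge0.435\,[\Sigma_j]+1.5\,D^2$.*

*Proof.* Let $P_j=\langle r^+,z_j^+\rangle$ and $N_j=\langle r^-,z_j^+\rangle$, so that $\dot\alpha_j=P_j-N_j$. Take the scalar product of (7) with $\frac1{16}r^+-r^-$ and use (6). This gives $-W\dot W\ge[\Gamma_j]$, where

$$\Gamma_j=(1-16\|E\|)\Sigma_j+\big(\tfrac1{16}P_j-N_j\big)(P_j-N_j).$$

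The vectors $r^+$ and $r^-$ have disjoint supports, and $s_{ji}=1$ when $z_{ji}>0$. By Cauchy–Schwarz and (9),

$$P_jN_j\le\tfrac12\|z_j^+\|^2\|s_jr^+\|\,\|s_jr^-\|\le(1+o(1))\Sigma_j,\qquad N_j^2\le(1+o(1))\Sigma_j .$$

Suppose that $N_j\le P_j$. Since $\frac1{16}P_j^2+N_j^2\ge\frac12P_jN_j$, the product in $\Gamma_j$ is at least $-\frac9{16}P_jN_j$. Thus $\Gamma_j\ge(\frac7{16}-o(1))\Sigma_j\ge0.435\,\Sigma_j$.

Suppose that $N_j>P_j$. The product is then at least $(N_j-P_j)^2$, and $\Sigma_j\ge(1-o(1))(N_j-P_j)^2$. Thus $\Gamma_j\ge0.435\,\Sigma_j+1.5(N_j-P_j)^2$. ∎

*Proof of Theorem 2.* On $[T,T^*)$, define

$$q_i=\frac{\min(h_i,1)}{\sqrt{v_i}}\quad(i\in\mathcal G),\qquad q=\min_{i\in\mathcal G}q_i .$$

Then $m_i\ge q^2$ on $\mathcal G$. In the next two paragraphs, all constants implied by $O(\cdot)$ are absolute. In particular they do not depend on $\eta$.

*Evolution of $q$.* For $i\in\mathcal G$, Lemma 4 bounds $v_i\ge h_i^2/m_i$ from below by an absolute constant. Equations (5)–(7) give

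$$\dot v_i=2h_ir_i+O(\eta\rho)\sqrt{v_i},\qquad\dot h_i\ge m_ir_i-D\sqrt{v_i}-O(\eta\rho).$$

Where $h_i\ge1$, we have $r_i\le0$, and so $\dot q_i=-\dot v_i/(2v_i^{3/2})\ge-O(\eta\rho)$. Where $h_i<1$,

$$\dot q_i\ge\frac{r_i}{\sqrt{v_i}}\Big(m_i-\frac{h_i^2}{v_i}\Big)-D-O(\eta\rho)\ge-D-O(\eta\rho).$$

Hence $\dot q\ge-D-O(\eta\rho)$.

*Fast decay.* Let $T_2$ be the first time after $T$ at which $\rho=\ell/\sqrt n$, and consider $\tau<\min(T_2,T^*)$. By Lemma 4, the examples outside $\mathcal G$ contribute at most $C\ell/n=o(W^2)$ to $W^2$. Thus $[\Sigma_j]\ge(1-o(1))q^2W^2$, and Lemma 5 gives

$$-W\dot W\ge0.43\,q^2W^2+1.5\,D^2\ge1.6\,qWD . \tag{20}$$

Since $q$ is bounded by an absolute constant, we obtain

$$\frac d{d\tau}\Big(q^2-\frac54W\Big)\ge-2qD+2qD-O(\eta\rho)=-O(\eta\rho).$$

At time $T$ all residuals are positive, so $W(T)=\rho(T)/4$. Lemma 3 then gives

$$q(T)^2-\tfrac54W(T)\ge(0.32-0.3125)\,\rho(T).$$

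We have $\rho(T)\ge1/100$ and $\int\rho\le600$. For a small enough absolute constant $\eta$, it follows that $q^2\ge\rho(T)/200$ throughout. By (20),

$$\rho(\tau)\le4W(\tau)\le\rho(T)\,e^{-\rho(T)(\tau-T)/500}.$$

The integral of $\rho$ over this period is at most 500. Therefore $T_2<T^*$ and $T_2\le C\log n$.

*Final decay.* By (8) and Lemma 4, $\dot\rho\le-c\delta^\kappa\rho$ on $[T,T^*)$. Using (4) and $n\mu_*\ge(\log n)^3$,

$$\int_{T_2}^{T^*}\rho\le\frac{C\ell}{\sqrt n\,\delta^\kappa}=o(1).$$

The total integral is at most $500+o(1)$, so $T^*=\infty$. For almost every $\tau\ge T_2$ we thus have

$$\mu=-\frac{2|y|}{n}\frac{\dot\rho}{\rho}\ge c\mu_*,\qquad L\le\frac{Y^2\ell^2}{2n}\,e^{-c\delta^\kappa(\tau-T_2)} .$$

Since $\delta^\kappa T_2=o(1)$, returning to the time $t$ through (4) proves the theorem. ∎
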